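# The capacity of the binary deletion channel has no finite-letter formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanoria and Montanari expanded the capacity $C(d)$ of the binary deletion channel to second order in the deletion probability $d$. We prove that the complete expansion diverges, and we determine the exact growth rate of its coefficients. It follows that $C(d)$ is not definable in the structure $\mathbb R_{\mathrm{an,exp}}$ on any interval $(0,\varepsilon)$. In particular, it is not a finite expression in real exponentials, logarithms and algebraic functions, nor the value of an optimization of entropies of finitely many random variables on fixed finite alphabets. It also satisfies no nontrivial linear differential equation with polynomial coefficients on such an interval.

## I. Introduction

The binary deletion channel $W^d$ removes each input bit with probability $d$, independently of the others, and delivers the remaining bits in order. Dobrushin [1] proved that its capacity is
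$$C(d)=\lim_{n\to\infty}C_n(d),\qquad C_n(d)=\frac1n\max_{X\in\{0,1\}^n} I(X;W^d(X)),\tag{1}$$
where the maximum is over random inputs. Whether this limit has a formula has been open ever since (see [2]). Numerical bounds such as those of [3] have recently been brought, with computer assistance, to an estimate within $0.01$ bit of $C(d)$ [4]. For small $d$, the leading correction was found in [5], [6], and [6] also gives the term of order $d^2$.

Dalai [7] asked how regular $C(d)$ is as a function. He proved that $C(d)/(1-d)$ tends to its infimum as $d\to1$, and concluded that near $d=1$ the capacity is either convex or pathological. A formula made of exponentials, logarithms and finite-dimensional optimizations would exclude pathologies, since such a function changes concavity only finitely many times. Every $C_n(d)$ has a formula of this kind. We show that their limit does not. The obstruction lies at $d=0$.

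All logarithms are natural, and $h$ is the binary entropy function. We first show that there are constants $c_k$ such that, for every $r$, as $d\to0$,
$$\frac{C(d)+h(d)}{1-d}=\sum_{k=0}^{r}c_k\Big(\frac d{1-d}\Big)^k+O(d^{r+1}).\tag{2}$$
The main result is that
$$\limsup_{k\to\infty}\frac{\log k}{k}\,|c_k|^{1/k}=\frac1{e\log2}.\tag{3}$$
Thus the series diverges for every $d\in(0,1)$. Section VI deduces that on no interval $(0,\varepsilon)$ does $C(d)$ have a closed formula of the above kind, or a single-letter or finite-letter characterization with auxiliary alphabets of bounded size.

Earlier impossibility results for channels with memory [8]–[10] rest on computability theory and concern whole classes of finite-state channels. Definability was recently applied to one-bit MIMO channels in [11]. We know of no earlier result of this type for $C(d)$. The passage from a divergent series to non-definability is the one used for the Gamma function in [12].

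The proof starts by solving the optimality conditions with equality through an inversion of the channel. This idea goes back to Muroga [13] and was applied to run lengths by Cheraghchi [14]. It identifies (2) with the growth rate of an explicit partition function. We then show that the $k$-th coefficient is governed by single runs of length about $k/\log2$. Most of the work lies in proving that other words cannot cancel these runs.

## II. Definition of the series

Let $p=1-d$, and let $[t^k]$ extract a Taylor coefficient. For a binary word $w$ of length $|w|=n$, we write $w_I$ for its factor on an interval $I\subseteq[1,n]$, and $w\setminus S$ for the word left after deleting the positions in $S$. A *run* is a maximal constant factor.

Two sets $S,S'$ are *equivalent* if $w\setminus S=w\setminus S'$. Their *offset* at $i$ is $|S\cap[1,i]|-|S'\cap[1,i]|$. Two facts are immediate.

- **(O1)** If the offset vanishes at $i$ and $i'$, then $S\cap(i,i']$ and $S'\cap(i,i']$ are equivalent.
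- **(O2)** On an interval $I$ avoiding $S\cup S'$ the offset has a constant value $\sigma$. If $\sigma\ne0$, then $w_I$ has period $|\sigma|$.

Let $N(x,y)$ be the number of sets $S$ with $x\setminus S=y$, and let $F(x)=\mathbb E\log N(x,W^d(x))$. Given the input and the output, the deleted set is uniform among these sets. So $F(x)$ is its conditional entropy and, as in [6], an input $X$ of length $n$ with output $Y$ satisfies
$$I(X;Y)=H(Y)-nh(d)+\mathbb EF(X).\tag{4}$$

For complex $t$ define
$$\phi_t(w)=\sum_{S\subseteq[1,n]}t^{|S|}\sum_{A\subseteq S}(-1)^{|A|}\log N(w\setminus A,w\setminus S).\tag{5}$$
When (5) is applied to a factor $w_I$, we may still let $S$ range over all subsets of $[1,n]$, because the added terms cancel. The polynomial $\phi_t$ inverts the channel in the following sense.

**Lemma 1.** *If $t=d/p$, then $\mathbb E\,\phi_t(W^d(x))=F(x)$ for every $x$.*

*Proof.* Expand the left side. A position of $x$ is deleted by the channel with weight $d$, lies in $A$ with weight $-pt=-d$, lies in $S\setminus A$ with weight $d$, or is kept with weight $p$. The first two options have the same effect on both arguments of $N$, so they cancel. What remains is $F(x)$. ∎

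For $n\ge2$ put
$$U_t(w)=\phi_t(w)-\phi_t(w_{[1,n-1]})-\phi_t(w_{[2,n]})+\phi_t(w_{[2,n-1]}).$$
Since $\phi_t$ vanishes on words of length at most one, $\phi_t(w)=\sum_{|I|\ge2}U_t(w_I)$. Call $w$ *$j$-linked* if it has two equivalent sets of size $j$ whose offset is nonzero at each of $1,\dots,n-1$.

**Lemma 2.** *If $[t^j]U_t(w)\neq0$, then $w$ is $j$-linked, and in particular $j\ge1$. At most $(2n^2)^j$ words of length $n$ are $j$-linked.*

*Proof.* Fix $S$. Suppose that at some $i\in[1,n-1]$ every set equivalent to $S$ has zero offset from $S$. For each $A$, each of the four counts $N$ in $U_t(w)$ then factors into a count to the left of $i$ and a count to the right. Hence $S$ contributes zero.

If there is no such $i$, take the sets deleted by the leftmost and rightmost embeddings of $w\setminus S$ in $w$. They minimize and maximize the number of deletions in every prefix, so $w$ is $|S|$-linked.

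In a linked word the offset has constant sign. Every letter outside one of the two sets therefore equals an earlier letter, at a position determined by the sets. Thus the two sets and $j$ letters determine $w$. ∎

We now use the standard Mayer expansion
$$e^{\phi_t(w)}=\sum_{\mathcal F}\prod_{I\in\mathcal F}\big(e^{U_t(w_I)}-1\big),\tag{6}$$
where $\mathcal F$ ranges over families of intervals of length at least two. For nonempty $w$, let $\kappa_t(w)$ be the part of this sum in which every pair $\{i,i+1\}$ lies in an interval of $\mathcal F$. Let $\beta_t(w)$ be the part in which this is required only when $w_i\ne w_{i+1}$. Cutting at the uncovered pairs gives
$$e^{\phi_t(w)}=\sum_{w=w^1\cdots w^r}\prod_i\kappa_t(w^i)={\sum_{w=w^1\cdots w^r}}^{\!\!\!\prime}\ \prod_i\beta_t(w^i),\tag{7}$$
where the second sum cuts only between runs. Note that $\kappa_0$ is the indicator of single letters and $\beta_0$ is the indicator of single runs.

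**Lemma 3.** *If $|w|=n$ and $|t|\le(2n)^{-4}$, then $|\kappa_t(w)-\kappa_0(w)|$ and $|\beta_t(w)-\beta_0(w)|$ are at most $6n^4|t|$. At most $2(2n)^{4j}$ words of length $n$ have a nonzero coefficient of order at most $j$ in $\kappa_t$ or $\beta_t$.*

*Proof.* In (5) we have $N\le n^{|S|}$, so every factor of $w$ satisfies $|\phi_t|\le2n|t|e^{2n|t|}\log n$. Hence $\sum_I|U_t(w_I)|\le5n^4|t|$, which gives the first claim.

A nonzero coefficient of order at most $j$ requires a family of $j_i$-linked intervals with $\sum j_i\le j$. The empty family allows at most two words. Otherwise the intervals and their contents determine $w$, and by Lemma 2 there are at most $2^j(2n^4)^j$ choices. ∎

Summing over nonempty words, define
$$\mathcal K(t,z)=\sum_w\kappa_t(w)z^{|w|},\qquad \mathcal B(t,z)=\frac12\sum_w\beta_t(w)z^{|w|}.$$
By Lemma 3 and Cauchy's estimate, these are formal series in $t$ whose coefficients are analytic in $|z|<1$. By (7) and the symmetry between the two letters, $1/(1-\mathcal K)=(1+\mathcal B)/(1-\mathcal B)$. That is, $(1-\mathcal K)(1+\mathcal B)=1-\mathcal B$.

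We have $\mathcal K(0,z)=2z$ and $\mathcal B(0,z)=z/(1-z)$. Hence either of the equations
$$\mathcal K(t,e^{-\Psi(t)})=1,\qquad \mathcal B(t,e^{-\Psi(t)})=1\tag{8}$$
determines the same formal series $\Psi(t)=\sum_kc_kt^k$ with $c_0=\log2$. We write $\Psi_r$ for its truncation to degree $r$. The first order of (8) gives $c_1=\sum_\ell2^{-\ell-1}\ell\log\ell$, in agreement with [6].

## III. Expansion of $C(d)$

In this section $d\to0$, $L=\lceil\log(1/d)\rceil$, $M=L^5$, and $t=d/p$ unless $t$ is said to be complex. We write $\tilde O(d)$ for $O(dL^{O(1)})$. We write $\nu$ for any nonnegative quantity that is $O(d^r)$ for every $r$. All estimates are uniform in the words involved. A *flat window* of $x$ is an interval of length $L^2$ on which $x$ has a period at most $L$, and $f(x)$ is the number of flat windows.

Let $\alpha$ be a function on nonempty words that vanishes on words longer than $M$. Put $G_\alpha(y)=\sum_{y=w^1\cdots w^r}\prod_i\alpha(w^i)$, with value $1$ on the empty word.

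**Lemma 4.** *Suppose $|\alpha-\kappa_0|\le\epsilon$, where $M^2\epsilon\to0$. Adding a letter at either end of a word multiplies $G_\alpha$ by a factor within $2M\epsilon$ of $1$. Moreover, $G_\alpha(uv)=(1+o(1))G_\alpha(u)G_\alpha(v)$.*

*Proof.* Split off the block containing the added letter. By induction, removing up to $M$ further letters changes $|G_\alpha|$ by a factor at most $2$. This gives the first claim. For the second, sum over the at most $M^2$ blocks that can straddle the junction. ∎

Let $G$ be the function obtained when $\alpha$ is $\kappa_t$ restricted to lengths at most $M$. Lemma 4 applies with $\epsilon=6M^4|t|$, also for complex $|t|\le M^{-7}$. The next lemma shows that $\log G$ inverts the channel almost as well as $\phi_t$.

**Lemma 5.** *For every word $x$, we have $|\mathbb E\log G(W^d(x))-F(x)|\le\nu|x|+\sqrt d\,f(x)$.*

*Proof.* Let $x^-$ be $x$ without its first letter, and let $g(y)=\log(G(y)/G(y^-))$. Passing from $x^-$ to $x$ increases the two terms by
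$$p\,\mathbb E\,g\big(x_1W^d(x^-)\big)\quad\text{and}\quad H(D\mid Y),\tag{9}$$
respectively, where $Y=W^d(x)$ and $D$ indicates whether $x_1$ is deleted. Both increments are $\tilde O(d)$. They are equal if $|x|\le M$, by (7) and Lemma 1.

We claim that if $x_{[1,M]}$ has no flat window, then replacing $x$ by $x_{[1,M]}$ changes each increment by at most $\nu$. The lemma follows by summing over the suffixes of $x$, since a flat window affects at most $M$ of them.

Consider the first increment. With probability $1-\nu$, at most $L$ of the first $M$ letters are deleted. The first $M'=M-L$ letters of the output $y$ then contain no factor of length $2L^3$ with period at most $L$.

Now $G(y)$ is the part of (6) in which no chain of overlapping intervals spans more than $M$ positions. Expand $\log G(y)$ in the variables $e^{U_t(y_I)}-1$. Only monomials whose intervals are connected by overlaps occur, because $G$ factors when all variables outside a disconnected family are set to zero. Thus $g(y)-g(y_{[1,M']})$ involves only families that cover $[1,M']$.

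By (O2), a $j$-linked interval with $j\le L$ covers at most $6jL^3$ of these positions. Since $6L^4<M'$, the difference vanishes at $t=0$ to order greater than $L$. It is bounded by $1$ on $|t|\le M^{-7}$, so Schwarz's lemma bounds it by $(M^7t)^L=\nu$. The same applies to the output of $x_{[1,M]}$, which proves the claim for the first increment.

For the second, let $V$ be the number of deletions in $[1,M]$. The increment for $x_{[1,M]}$ is $H(D\mid Y,V)$, so we need $I(D;V\mid Y)\le\nu$. Let $S$ be the deleted set. Let $S'$ be a conditionally independent copy given $Y$, with count $V'$. Let $i\ge1$ be the first position at which their offset vanishes. If $V,V'\le L$, then (O2) and the absence of flat windows give $i\le M$.

Exchanging the parts of $S$ and $S'$ after $i$ is an involution, and so preserves their conditional law. It leaves $D$ unchanged and, with probability $1-\nu$, replaces $V$ by $V'$. Fano's inequality gives
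$$H(D,V\mid Y)\ge H(D,V'\mid Y)-\nu=H(D\mid Y)+H(V\mid Y)-\nu.\qquad∎$$

We can now identify $\Psi$ with the expansion of the capacity.

**Theorem 1.** *Equation (2) holds for every $r$, with the coefficients defined by (8).*

*Proof.* For $|z-\frac12|\le1/M$, the sum $\sum_{|w|\le M}\kappa_t(w)z^{|w|}$ is $2z+\tilde O(d)$ and has derivative $2+\tilde O(d)$. Choose $z=\frac12+\tilde O(d)$ so that it equals $1$.

We work with formal sums of words, multiplied by concatenation. The channel acts on them as the substitution $T$ that sends each letter $a$ to $d+pa$. Put
$$\hat\kappa=\sum_{|w|\le M}\kappa_t(w)z^{|w|}w,\qquad \hat\alpha=T^{-1}\hat\kappa,\qquad Q=(1-\hat\kappa)^{-1},\qquad P=(1-\hat\alpha)^{-1}.$$
Then $Q(y)=z^{|y|}G(y)>0$. Using $\sum_{|v|=|w|+i}N(v,w)=\binom{|w|+i}{i}2^i$, we find
$$\hat\alpha(w)=\sum_v\hat\kappa(v)N(v,w)p^{-|v|}(-d)^{|v|-|w|}=2^{-|w|}\big(\kappa_0(w)+\tilde O(d)\big),$$
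with constant term $\tilde O(d)$. So $P$ also has positive coefficients, by Lemma 4.

The coefficients of $\hat\kappa$ sum to $1$, and hence so do those of $\hat\alpha$. Replace both letters by a scalar $u$. Each of $1-\hat\kappa$ and $1-\hat\alpha$ then has the form $(1-u)(1+b(u))$, where the coefficients of the polynomial $b$ have absolute sum $\tilde O(d)$. Therefore $P$ and $Q$ give mass $1+o(1)$ to the words of each length, uniformly in the length. In particular $TP$ converges coefficientwise, and applying $T$ to $P(1-\hat\alpha)=1$ gives $TP=Q$.

We next show that
$$\sum_{|y|=n}Q(y)e^{f(y)/L^2}\le2e^{\nu n}.\tag{10}$$
By convexity, $e^{f/L^2}$ is at most the average of the $e^{f_i}$, where $f_i$ counts the flat windows starting at positions congruent to $i$ modulo $L^2$. These windows are disjoint, and each has at most $2^{L+1}$ flat contents. By Lemma 4, the words that are flat on $r$ prescribed such windows have mass at most $2(2^{L+5-L^2})^r$. Expanding $e^{f_i}\le\prod(1+2\cdot\mathbf 1_{\rm flat})$ proves (10).

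Let $X$ be an input of length $n$ with output $Y$, and put $\Lambda=H(Y)+\mathbb E\log Q(Y)$. A window survives intact with probability at least $1/2$, so $\mathbb Ef(X)\le2\mathbb Ef(Y)$. By (4) and Lemma 5,
$$\big|I(X;Y)+nh(d)+np\log z-\Lambda\big|\le\nu n+\mathbb Ef(Y)/L^2 .$$
By Jensen's inequality and (10),
$$\Lambda+\mathbb Ef(Y)/L^2\le\nu n+O(\log n).$$
These two inequalities bound $I(X;Y)$ from above for every $X$. If the law of $X$ is proportional to $P$ on words of length $n$, then the law of $Y$ is at most $2Q$, so $\Lambda\ge-\log2$. The same inequalities then give a matching lower bound. By (1),
$$|C(d)+h(d)+p\log z|\le\nu .$$

Finally, fix $r$. The function $\sum_{|w|\le M}\kappa_t(w)e^{-|w|\Psi_r(t)}-1$ is bounded for complex $|t|\le M^{-7}$. By (8) and Lemma 3, its coefficients of order at most $r$ are bounded by $\sum_{n>M}n^{O(r)}2^{-n}=\nu$. At $t=d/p$ it is therefore $O(\nu+(M^7t)^{r+1})=O(d^r)$. Hence $-\log z=\Psi_r(t)+O(d^r)$. Since $r$ is arbitrary, (2) follows. ∎

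## IV. Interaction between runs

We now bound the part of $\phi_t$ that does not come from individual runs:
$$\chi_t(w)=\phi_t(w)-\sum_{v\text{ run of }w}\phi_t(v).$$
Let $R$ be large and $q=\lceil R^4\rceil$. We write $a\lesssim b$ for $a\le R^{O(1)}b$, and $c$ for small positive constants.

Let $\ell(w)$ be the length of a longest run, and let $s(w)=|w|-\ell(w)$. Let $m(w)$ be the largest number of positions that can be covered by at most $q^4$ intervals, on each of which $w$ has a period at most $q$. We consider words $w$ and radii $\rho>0$ such that
$$\rho\le R^4e^{-R},\qquad |w|\le e^{2R},\qquad \rho|w|\le R^{7/2},\qquad \rho\,m(w)\le R+2\log R.\tag{11}$$

Call a position $u$ *smooth* if the window $[u-2q,u+2q]$ lies inside the word and has a period at most $q$. Otherwise call it *rough*. A run is *long* if its length exceeds $4q$, and *short* otherwise. Both end positions of a long run are rough.

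By the theorem of Fine and Wilf [15], a word of length at least $\pi+\pi'$ with periods $\pi$ and $\pi'$ has period $\gcd(\pi,\pi')$. This has two consequences.

- **(W1)** On an interval of smooth positions, $w$ has a period at most $q$.
- **(W2)** If $u$ is smooth and lies in a short run, then its window with $u$ deleted has no period at most $q$.

For (W1), apply the theorem to the overlaps of consecutive windows. If (W2) failed, the window and the shortened window, which share $2q$ initial letters, would be prefixes of the same periodic sequence. Then $w_i=w_{i+1}$ for $u\le i<u+2q$, so the window would be constant and the run long.

The *profile* of a set $S$ is the list $(j_v)$ of the numbers of its elements in the runs $v$. It determines $w\setminus S$. An element of $S$ in a short run is *exceptional* if its run is within distance $6q$ of a rough position, or of a short run (possibly itself) containing another element of $S$. The other elements in short runs are *isolated*. All positions within $6q$ of the run of an isolated element are smooth, lie in short runs, and contain no other element of $S$.

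**Lemma 6.** *Let $S$ and $S'$ be equivalent, with $|S|\le q$.*

*(a) If $S$ has no exceptional element, then $S$ and $S'$ have the same profile.*

*(b) Suppose a run $v$ meets both sets, and neither $v$ nor the next run contains an exceptional element of either set. Then the offset vanishes at the last position of $v$.*

*Proof.* (a) Let $y=w\setminus S$. The two positions that produce a given letter of $y$, under $S$ and under $S'$, differ by at most $q$.

Let $v$ be a long run. No neighboring run is wholly deleted by $S$, so the survivors of $v$ form a complete run of $y$. One of them is at distance at least $q$ from both ends of $v$, so this letter of $y$ also comes from $v$ under $S'$. All survivors of $v$ under $S'$ therefore belong to the same run of $y$. Hence $S'$ has at least as many elements in $v$ as $S$.

Let $u\in S$ be isolated. By (W1) and (W2), the letters of $y$ produced by its window do not form a factor of $w_{[u-3q,u+3q]}$. So $S'$ meets $[u-3q,u+3q]$.

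These intervals and the long runs are pairwise disjoint, and $|S'|=|S|$. Thus equality holds in each of them, and $S'$ has no other elements. By (O1), deleting $u$ is equivalent to deleting the single element of $S'$ near $u$. The two therefore lie in the same run.

(b) We may move elements within their runs. Suppose $v$ is long and ends at $i<|w|$, the case $i=|w|$ being trivial. Place the elements in each long run among its positions $2,\dots,q+1$. Then $[i-q,i+1]$ avoids $S\cup S'$ and has no period at most $q$, so (O2) applies.

If $v$ is short, each set has one element in it, and that element is isolated. Place both at the same position $u$, and apply (O2) and (W2) in $w\setminus\{u\}$. ∎

The following lemma is the central estimate. Taking absolute values gives only $|\chi_t(w)|\lesssim s(w)$, whereas Section V needs a small multiple of $s(w)$. The gain comes from the signs in (5).

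**Lemma 7.** *For large $R$, under (11), $|\chi_t(w)|\le e^{-R^{1/4}}s(w)$ for all $|t|\le\rho$.*

*Proof.* Write $n=|w|$, $\ell=\ell(w)$ and $s=s(w)$. We may assume $s\ge1$.

*Step 1: reduction to few rough positions.* The terms of degree above $q$ contribute at most $2\sum_{j>q}(2en\rho/j)^j\,j\log n\le e^{-q}$. Let $\bar\chi$ be the rest of $\chi_t$.

A run contains at most $4q$ rough positions. By (O2), a $j$-linked interval with $j\le q$ contains fewer than $q^3$. Cut $w$ between runs into blocks $w^1,\dots,w^r$ with at most $2q^3$ rough positions each, all but the last having at least $q^3$. No such linked interval meets three blocks. If $r\ge2$, Lemma 2 gives
$$\bar\chi(w)=\sum_{i<r}\bar\chi(w^iw^{i+1})-\sum_{1<i<r}\bar\chi(w^i).$$
Each word on the right has at most $5q^3$ rough positions of its own, so by (W1) its length is at most $m(w)$. Their values of $s$ sum to at most $3s(w)$. It therefore suffices to prove
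$$|\bar\chi(w)|\lesssim s\,2^{-R^{0.3}}\tag{12}$$
when $w$ has at most $5q^3$ rough positions and $\rho n\le R+2\log R$.

*Step 2: a probabilistic form.* Let $\rho'=\rho/(1+2\rho)$. Independently put each position in $A$ with probability $\rho'$, in $B$ with probability $\rho'$, and otherwise in neither. Let $S=A\cup B$. Let $(a_v)$ and $(j_v)$ be the profiles of $A$ and $S$. Set $\Delta=0$ if $|S|>q$, and otherwise
$$\Delta=\log\sum_{(j'_v)}\prod_v\binom{|v|-a_v}{j'_v-a_v}\Big/\binom{|v|-a_v}{j_v-a_v},\tag{13}$$
where the sum is over the profiles of sets equivalent to $S$. This is $\log N(w\setminus A,w\setminus S)$ minus the corresponding terms for the runs. By (5),
$$|\bar\chi(w)|\le e^{2\rho n}\,\Xi,\qquad \Xi=\mathbb E\,\big|\mathbb E[(-1)^{|A|}\Delta\mid S]\big|.\tag{14}$$
Since $\rho^2e^{2\rho n}\lesssim1$, the bound $\Xi\lesssim s\rho^22^{-R^{0.3}}$ implies (12).

Given $A$ and $S$, choose $S'$ uniformly among the sets that contain $A$ and are equivalent to $S$. The triples $(A,S,S')$ and $(A,S',S)$ have the same law. The terms of (13) are proportional to the conditional probabilities of the profiles of $S'$.

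Let $\mathcal N$ be the event that $|S|\le q$ and the profiles of $S$ and $S'$ differ. Let $\Delta'$ be obtained by discarding from (13) some profiles other than $(j_v)$. Since $0\le\Delta'\le\Delta\le q\log n$ and $x\le(1+x)(1-e^{-x})$, we have
$$\Delta\lesssim\Pr(\mathcal N\mid A,S),\qquad \Delta-\Delta'\lesssim\Pr(\mathcal N,\ S'\text{ has a discarded profile}\mid A,S).\tag{15}$$

*Step 3: the bound without signs.* Let $O$ be the complement of a fixed longest run if that run is long, and the set of all positions otherwise. Then $|O|\lesssim s$.

Let $\mathcal X$ be the event that $S$ has an exceptional element. It is a union of $\lesssim1$ events $\{u\in S\}$ and $\lesssim s$ events $\{u,u'\in S\}$, with distinct $u,u'\in O$. Their probabilities have sum $\lesssim\rho$. Consequently $\mathcal X_2=\mathcal X\cap\{|S\cap O|\ge2\}$ is a union of $\lesssim s$ events $\{u,u'\in S\}$ of the same kind.

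Three exceptional elements require two elements near rough positions, or one such element and a close pair, or a close triple, or two close pairs. Here "near" and "close" mean within $O(q)$. Since $n\rho\lesssim1$,
$$\Pr(S\text{ has at least three exceptional elements})\lesssim\rho^2.\tag{16}$$

On $\mathcal N$, both $S$ and $S'$ have exceptional elements, by Lemma 6(a). They cannot both have exactly one element in $O$. Indeed, after their equally many deletions outside $O$, two equivalent single deletions would remain, and these lie in the same run. So one of the two sets satisfies $\mathcal X_2$. By symmetry and (15),
$$\mathbb E\Delta\lesssim s\rho^2.\tag{17}$$
If $\rho n\le R/2$, then (14) and (17) already give (12). From now on, $\rho n>R/2$.

*Step 4: the case $\ell\le n/1000$.* Discard the profiles with at least three exceptional elements. If $S$ itself has that many, put $\Delta'=0$. By (15), (16) and symmetry, $\mathbb E(\Delta-\Delta')\lesssim\rho^2$.

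Cut $w$ between runs into $57$ segments of length at least $n/1000$, forming three groups of $19$ consecutive segments. Fix $S$ with $|S|\le q$ and at most two exceptional elements. Choose a group containing none of them, and an element $u\in S$ in its middle segment, if there is one.

Suppose $A$ meets the other $18$ segments of the group. Consider a retained profile $(j'_v)$ whose factors in (13), apart from the factor of the run of $u$, are all nonzero. Each of the $18$ segments contains a run with $j_v\ge1$ and $j'_v\ge1$. The two profiles have at most four exceptional elements in total, so the hypothesis of Lemma 6(b) fails for at most eight of these runs. The offset therefore vanishes at the end of a run on each side of $u$, within the group.

Between these two points $S$ has no exceptional element. By (O1) and Lemma 6(a), the two profiles agree on the run of $u$. Its factor in (13) is then $1$, whether $u\in A$ or $u\in B$. So these two choices give the same $\Delta'$ with opposite signs, and they cancel.

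Only configurations in which $A$ misses a segment remain. This event has probability at most $e^{-cR}$, even given that one or two prescribed positions lie in $S$. Also, $\Delta'=0$ outside $\mathcal X$. Since $s\rho\ge1$ and $s\ge e^{R/2}$,
$$\Xi\lesssim\rho^2+\rho e^{-cR}\lesssim s\rho^2e^{-cR}.$$

*Step 5: the case $\ell>n/1000$.* The longest run is now long. Let $b$ and $b'$ be the numbers of elements of $S\setminus A$ and $S'\setminus A$ in it. The variable $b$ is binomial with mean $\mu=\rho'\ell\in[cR,2R]$, and is independent of $S\cap O$. We claim that
$$\Pr\big(\mathcal N,\ \max(|b-\mu|,|b'-\mu|)>R^{2/3}\big)\lesssim s\rho^2e^{-cR^{1/3}}.\tag{18}$$

If $s\rho\ge1$, symmetry bounds the left side by $2\Pr(\mathcal X)\Pr(|b-\mu|>R^{2/3})$, and Chernoff's bound gives (18). If $s\rho<1$, we may assume $|S\cap O|\ge|S'\cap O|$ at the cost of a factor $2$. Then $\mathcal X_2$ holds and $0\le b'-b\le|S\cap O|$. Hence $|b-\mu|$ or $|S\cap O|$ exceeds $R^{2/3}/2$. Given that two prescribed positions of $O$ lie in $S$, this has probability at most $e^{-cR^{1/3}}$. This proves (18).

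Discard the profiles whose count in the longest run differs from that of $S$ by more than $2R^{2/3}$. For fixed $S$ and $A\cap O$, formula (13) becomes
$$\Delta'=g(b)=\log\Big(1+\sum_{|i|\le2R^{2/3}}K_i\,\frac{b!}{(b+i)!}\Big),$$
with $K_i\ge0$ independent of $b$. Each quotient of factorials is a product of $|i|$ linear factors or of their reciprocals.

Let $r=\lceil R^{0.3}\rceil$. Condition on $S$, and on which of its elements lie in $A$, except for the first $r$ elements in the longest run. We obtain a cube of $2^r$ equally likely configurations, on which $b$ ranges over some interval $[b_0,b_0+r]$.

Suppose the cube contains a configuration with $|b-\mu|\le R^{2/3}$. On the complex disc $|b-b_0|\le2r$, each quotient then changes by a factor $\exp(O(rR^{2/3}/\mu))=1+o(1)$. Because the $K_i$ are nonnegative, $g$ is analytic on this disc and equals $(1+o(1))g(b_0)$.

The signed average over the cube is $\pm2^{-r}$ times the $r$-th difference of $g$. This difference is a value of $g^{(r)}$ on $[b_0,b_0+r]$, so Cauchy's estimate bounds it by $2g(b_0)\,r!/r^r\le2g(b_0)$. The signed average is therefore at most $4\cdot2^{-r}$ times the unsigned one.

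All other configurations, including those with fewer than $r$ elements in the run, have $|b-\mu|>R^{2/3}$. Thus
$$\Xi\le\mathbb E(\Delta-\Delta')+\mathbb E\big[\Delta;\,|b-\mu|>R^{2/3}\big]+4\cdot2^{-r}\,\mathbb E\Delta\lesssim s\rho^22^{-r},$$
by (15), (17) and (18). This proves (12). ∎

Define $\gamma_t$ by $\beta_t(w)=\gamma_t(w)\prod_ve^{\phi_t(v)}$, where the product is over the runs of $w$. It equals $1$ on a single run, and Lemma 7 controls it on all other words.

**Lemma 8.** *For large $R$, under (11), if $s(w)\ge1$ and $|t|\le\rho$, then $|\gamma_t(w)|\le e^{-R^{1/5}}e^{s(w)/R^3}$.*

*Proof.* Let $w$ have $r\ge2$ runs. For $0\le a\le b\le r$, let $w_{ab}$ consist of runs $a+1,\dots,b$. Give one longest run weight $1$ and every other run its length. Let $\lambda_{ab}$ be the total weight of $w_{ab}$. Then $s(w_{ab})\le\lambda_{ab}$ and $\lambda_{0r}=s(w)+1$.

Let $X_t$ be the upper triangular matrix with entries $e^{\chi_t(w_{ab})}$. By (7), the $(0,r)$ entry of $X_t^{-1}$ is $-\gamma_t(w)$. Use the submultiplicative norm $\max_a\sum_b|X_{ab}|e^{-\lambda_{ab}/R^3}$. The matrix $X_0^{-1}$ is bidiagonal and has norm at most $2$. Each $w_{ab}$ satisfies (11), so with $\epsilon=e^{-R^{1/4}}$ Lemma 7 bounds the norm of $X_t-X_0$ by
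$$\sum_{i\ge1}(e^{\epsilon i}-1)e^{-i/R^3}=O(\epsilon R^6).$$
Hence $X_t^{-1}-X_0^{-1}$ also has norm $O(\epsilon R^6)$, and the claim follows. ∎

## V. Growth of the coefficients

We first compute $\phi_t$ on a run. Let $D_j(x)$ be the $j$-th forward difference of $\log x!$. By (5), $[t^j]\phi_t(0^\ell)=\binom\ell j(D_j(\ell-j)-D_j(0))$ for $1\le j\le\ell$. The identity $\log(x+1)=\int_0^\infty(e^{-v}-e^{-(x+1)v})\,dv/v$ gives, for $j\ge2$,
$$0\le(-1)^jD_j(x)=\int_0^\infty e^{-(x+1)v}(1-e^{-v})^{j-1}\frac{dv}v\le\frac{x!\,(j-2)!}{(x+j-1)!}.$$
In particular $\binom\ell j|D_j(\ell-j)|\le\ell/(j(j-1))$. Put $\tau_j=(-1)^jD_j(0)$. Then $c/j^2\le\tau_j\le1$, the lower bound coming from $\log j\le v\le\log j+1$. Define
$$J_\ell(\zeta)=\sum_{j\ge2}\tau_j\binom\ell j\Big(\frac\zeta\ell\Big)^j,\qquad J(\zeta)=J_\infty(\zeta)=\sum_{j\ge2}\tau_j\frac{\zeta^j}{j!}.$$
For $|t|\le1$ we obtain
$$\phi_t(0^\ell)=t\ell\log\ell-J_\ell(-\ell t)+O(\ell|t|^2).\tag{19}$$

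We have $|J_\ell(\zeta)|\le J(|\zeta|)$ and $ce^R/R^2\le J(R)\le e^R$. By the Poisson tail bound, the series for $J(R)$ is concentrated on $|j-R|\le R^{2/3}$, even with additional weights $j^2$ or $e^{O(j/R)}$. Hence, uniformly for bounded complex $\xi$,
$$J(Re^{\xi/R})=(e^\xi+o(1))J(R).\tag{20}$$
Comparing the products $\prod_{i<j}\max(1-i/\ell,0)$ for two values $\ell,\ell'\le\infty$ also gives
$$|J_\ell(\zeta)-J_{\ell'}(\zeta)|=O\big(R^2J(R)\,|1/\ell-1/\ell'|\big),\qquad|\zeta|\le R+2.\tag{21}$$

Put $Z_\ell(\zeta)=\exp(-J_\ell(\zeta)-\zeta\log\ell+c_1\zeta)$, and let $\|\cdot\|$ be the mean modulus on the circle $|\zeta|=R$. The next lemma, in the spirit of Wiman–Valiron theory, selects a coefficient for which Cauchy's integral has little cancellation.

**Lemma 9.** *There are arbitrarily large $R$, and integers $k\sim RJ(R)$ and $\ell_0=k/\log2+O(R^3\sqrt k)$, such that*
$$R^k\big|[\zeta^k]Z_{\ell_0}\big|\ge cR^{-3}\|Z_{\ell_0}\|.$$

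*Proof.* The function $\lambda(y)=\max_{|\zeta|=e^y}\operatorname{Re}(-J(\zeta))$ is convex, by the three circles theorem. Using (20) with $\operatorname{Im}\xi=\pi$, we see that $\lambda(\log R+\xi/R)/J(R)\to e^\xi$ for real $\xi$. By convexity, the one-sided derivatives of $\lambda$ at $\log R$ are asymptotic to $RJ(R)$.

Take $R_0$ large and $\eta=J(R_0)^{-1/2}$. Along a progression of step $\eta$ in $[\log R_0,\log R_0+1/R_0]$, the second differences of $\lambda$ have sum $O(\eta R_0J(R_0))$. So one of them, at a point $y=\log R$, is $O(R^2)$. Thus
$$\lambda(y\pm\eta)=\lambda(y)\pm\sigma\eta+O(R^2)\quad\text{for some }\sigma\sim RJ(R).$$

Let $\ell_0=\lfloor\sigma/\log2\rfloor$ and $Z=Z_{\ell_0}$. Let $Z^*$ be the maximum of $|Z|$ on $|\zeta|=R$. By (21), $\log Z=-J+O(R^2)$ on $|\zeta|\le R+2$. Cauchy's estimate at the radii $Re^{\pm\eta}$ gives
$$R^i\big|[\zeta^i]Z\big|\le Z^*\exp\big(O(R^2)-\eta|i-\sigma|\big).$$
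The left sides have sum at least $Z^*$, and the indices with $|i-\sigma|>R^3/\eta$ contribute $o(Z^*)$. Hence some $k$ with $|k-\sigma|\le R^3/\eta$ satisfies $R^k|[\zeta^k]Z|\ge cR^{-3}\eta Z^*$.

It remains to prove $\|Z\|=O(\eta Z^*)$. Let $u(\vartheta)=\log|Z(Re^{i\vartheta})|$. It has mean zero and maximum asymptotic to $J(R)$. The concentration of the series for $J$, and Cauchy's estimate for $\log Z+J$, give
$$|u'|\le2RJ(R),\qquad u''=-R^2u+o(R^2J(R)).$$
On each arc where $u>J(R)/2$ we have $u''\le-R^2J(R)/3$, so the integral of $e^u$ over the arc is $O(\eta Z^*/R)$. By the bound on $u'$, only $O(R)$ of these arcs reach the level $3J(R)/4$. The rest of the circle contributes $O(e^{3J(R)/4})=o(\eta Z^*)$. ∎

We also need bounds valid for every word. Let $\theta_0=1/(e\log2)$ and fix $\theta\in(0,\theta_0]$. Let $k\sim RJ(R)$ be an integer, so that $R\sim\log k$. Put $\delta=(\log R)/R$ and
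$$\omega_\ell=2^{-\ell}(\ell/R)^k,\qquad \Omega=\sum_{\ell\ge1}\omega_\ell,\qquad x(w)=\max\Big\{\theta k,\ \frac{m(w)}{1+\delta},\ \ell(w)\Big\}.$$
At distance $y$ from $k/\log2$, we have $\omega_\ell\le(\theta_0k/R)^ke^{-c\min(y^2/k,\,y)}$. The sum $\Omega$ is of order $\sqrt k\,(\theta_0k/R)^k$.

**Lemma 10.** *Let $z(t)$ be analytic with $2z(t)=e^{O(|t|)}$ on $|t|\le R/(\theta k)$, uniformly in $k$. Put $b(w)=|[t^k]\beta_t(w)z(t)^{|w|}|$. For large $R$:*

*(a) $\sum_{|w|>kR^2}b(w)e^{|w|/2}\le1$.*

*(b) If $|w|\le kR^2$, then $b(w)\le2^{-|w|}(x(w)/R)^ke^{O(k/R)}$.*

*(c) The sum of $2^{-|w|}$ over the words with $|w|\le kR^2$ and $m(w)=m$ is at most $2^{-m}e^{O(k/R)}$.*

*Proof.* (a) By Lemma 3 and Cauchy's estimate at radius $(2n)^{-4}$, the values $b(w)$ with $|w|=n$ have sum $O((2n)^{8k}2^{-n})$.

(b) Write $x=x(w)$. Conditions (11) hold with $\rho=(R+1)/x$. On $|t|=R/x$, formula (19) shows that each run $v$ satisfies $|\phi_t(v)|\le J(R|v|/x)+O(|v|R^2/k)$. Since $J(y)/y$ is increasing and $J(R/2)\le e^{R/2}$,
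$$|\phi_t(v)|\le|v|\,k^{-1/3}\qquad\text{if }|v|\le x/2.\tag{22}$$
At most two runs are longer than $x/2$, because $m(w)\le(1+\delta)x$. Each contributes at most $J(R)+O(R^2)=O(k/R)$. Lemma 8 gives $|\gamma_t(w)|\le e^{k/R}$, and Cauchy's estimate proves the claim.

(c) There are $\exp(R^{O(1)})$ choices for the length, the covering intervals and their periods. Given these, at least $m-q^5$ letters are determined by earlier ones. ∎

We now prove the main result.

**Theorem 2.** *The coefficients of (2) satisfy*
$$\limsup_{k\to\infty}\frac{\log k}k\,|c_k|^{1/k}=\theta_0=\frac1{e\log2}.$$

*Proof.* We use the following observation twice. If $\limsup_j\frac{\log j}j|a_j|^{1/j}<\theta$, then, uniformly in $k$,
$$\sum_{j=2}^k|a_j|\rho^j=O(\rho^2)\qquad\text{for }\rho\le(1+o(1))\frac{\log k}{\theta k}.\tag{23}$$
Indeed, $j/\log j\le k/\log k$ for $2\le j\le k$ and large $k$. So the $j$-th term is $O(\rho^2j^2e^{-cj})$.

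*Lower bound.* Suppose the limit superior is less than some $\theta<\theta_0$. Take $R$, $k$ and $\ell_0$ from Lemma 9, and let $z(t)=e^{-\Psi_k(t)}$. By (23), $2z(t)=\exp(-c_1t+O(|t|^2))$ on $|t|\le R/(\theta k)$. By (8),
$$\sum_w[t^k]\,\beta_t(w)z(t)^{|w|}=0.\tag{24}$$
We show that the single runs outweigh all other terms of this sum.

The words longer than $kR^2$ contribute at most $1$. Among the others, Lemma 10 bounds the contribution of those with $x(w)=\theta k$ by $(\theta k/R)^ke^{O(k/R)}$. It bounds the contribution of those with $x(w)=m(w)/(1+\delta)$ by $\Omega(1+\delta)^{-k}e^{O(k/R)}$. These three contributions total $O(\Omega e^{-k/R})$. The remaining words have $\theta k\le\ell(w)\le kR^2$ and $m(w)\le(1+\delta)\ell(w)$.

For $\theta k\le\ell\le kR^2$, let $\tilde Z_\ell(\zeta)$ be the value of $e^{\phi_t(0^\ell)}(2z(t))^\ell$ at $t=-\zeta/\ell$. By (19) and (21), on $|\zeta|=R$,
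$$\tilde Z_\ell=Z_{\ell_0}\exp\big(O(R^2(1+|\ell-\ell_0|)/k)\big).$$
Treat $|\ell-\ell_0|\le k^{0.6}$ and the complementary range separately. The decay of $\omega_\ell$ gives
$$\sum_{\theta k\le\ell\le kR^2}\omega_\ell\|\tilde Z_\ell-Z_{\ell_0}\|\le k^{-1/3}\,\Omega\,\|Z_{\ell_0}\|.\tag{25}$$
The remaining single runs contribute $2(-1)^k\sum_\ell\omega_\ell R^k[\zeta^k]\tilde Z_\ell$ to (24). By (25) and Lemma 9, this has modulus at least
$$cR^{-3}\,\Omega\,\|Z_{\ell_0}\|.\tag{26}$$

Now let $w$ be a remaining word with $\ell(w)=\ell$ and $s(w)=s\ge1$. Its other runs have length at most $\delta\ell$, so (22) applies to them. Let $j(w)$ be the order of vanishing of $\beta_t(w)$ at $t=0$, which is also that of $\gamma_t(w)$. Apply Lemma 8 at radius $(R+1)/\ell$, then Schwarz's lemma, and then Cauchy's integral at radius $R/\ell$. This gives
$$b(w)\le\omega_\ell\|\tilde Z_\ell\|\;e^{-R^{1/5}}\,2^{-s}e^{2s/R^3}(1+1/R)^{-j(w)}.$$
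There are at most $2(s+1)2^s$ words with given $\ell$ and $s$. By Lemma 3, at most $2e^{s/4}$ of them have $j(w)\le s/(20R)$. Moreover,
$$\sum_{s\ge1}e^{2s/R^3}\Big(2e^{s/4}2^{-s}+2(s+1)e^{-s/(40R^2)}\Big)=O(R^4).$$
By (25), all these words together contribute $O(R^4e^{-R^{1/5}}\Omega\|Z_{\ell_0}\|)$.

Since $\|Z_{\ell_0}\|\ge|Z_{\ell_0}(0)|=1$, the quantity (26) exceeds the sum of all other contributions for large $R$. This contradicts (24).

*Upper bound.* For $j\ge1$ let
$$\Sigma_j=\sum_w\big|[t^j]\beta_t(w)\big|\,|w|\,2^{-|w|}e^{|w|/(3\sqrt j)},$$
which is finite by Lemma 3. Apply Lemma 10 with $k=j$, $RJ(R)=j$, $z=1/2$ and $\theta=\theta_0$. Since $x(w)\le\max\{\theta_0j,m(w)\}$, we get $\Sigma_j\le((\theta_0+o(1))j/\log j)^j$.

Now fix $\theta>\theta_0$ and let $\rho=(\log k)/(\theta k)$. By (23), $\sum_{j=1}^k\Sigma_j\rho^j=O(\rho)$. Consider polynomials $\xi$ modulo $t^{k+1}$ without constant term, with the submultiplicative norm $\sum|\xi_j|\rho^j$, and the map
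$$\xi\mapsto\xi+\tfrac12\big(\mathcal B(t,e^{-\xi}/2)-1\big).$$
We have $\mathcal B(0,e^{-\xi}/2)=1-2\xi+O(\xi^2)$. So on the ball of radius $1/(3\sqrt k)$ the map has Lipschitz constant $O(k^{-1/2})$, and its value at $0$ has norm $O(\rho)$. For large $k$ it is a contraction of this ball. By (8), its fixed point is $\Psi_k-\log2$. Hence $|c_k|\rho^k\le1$. ∎

## VI. Behavior near $d=0$

We finally make precise which formulas are excluded. A real function is *definable in $\mathbb R_{\mathrm{an,exp}}$* if its graph is described by a finite first-order formula over the reals. The formula may use real constants, arithmetic operations, inequalities, the exponential function, and restrictions to compact boxes of functions analytic near those boxes.

This class contains the real algebraic functions, logarithms and real powers. It is closed under composition, implicit definition, and suprema and infima over finitely many real variables.

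We use two known results.

- **van den Dries, Macintyre and Marker** [12, Sec. 5]. If a function definable in $\mathbb R_{\mathrm{an,exp}}$ has an asymptotic expansion $\sum_ka_kx^{-k}$ as $x\to+\infty$, then $\sum_ka_kt^k$ has positive radius of convergence.
- **Perron and Ramis** (see [16]). If a divergent series $\sum_ka_kt^k$ formally solves a nontrivial homogeneous linear differential equation with polynomial coefficients, then $\limsup_k|a_k|^{1/k}/k^\sigma$ is finite and positive for some $\sigma>0$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, the restriction of $C(d)$ to $(0,\varepsilon)$ is not definable in $\mathbb R_{\mathrm{an,exp}}$. Nor does it satisfy a nontrivial linear differential equation with polynomial coefficients.*

*Proof.* Let $f(t)$ be the left side of (2) at $d=t/(1+t)$. By Theorem 1, $f$ has the asymptotic expansion $\Psi$ as $t\to0^+$. By Theorem 2, $\Psi$ diverges. If $C$ were definable near $0$, then $f(1/x)$ would be definable for large $x$, contradicting the first result above.

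The solutions of linear differential equations with polynomial coefficients include $h$. They are closed under sums, multiplication by rational functions and rational substitutions. So if $C$ were such a solution, then near $0$ the function $f$ would satisfy an equation $\sum_{i\le r}(b_if)^{(i)}=0$, with polynomials $b_i$ not all zero.

Integrate this equation $r$ times. Asymptotic expansions can be integrated termwise, so $\Psi$ satisfies the integrated equation, and hence formally the original one. But by Theorem 2, $\limsup|c_k|^{1/k}/k^\sigma$ is infinite for $\sigma<1$ and zero for $\sigma\ge1$. This contradicts the second result. ∎

Call a *finite-letter formula* any expression obtained as follows. Take finitely many probability distributions on finite sets that do not depend on $d$. Combine their probabilities, their marginal entropies, real constants and $d$ by finitely many algebraic operations, exponentials and logarithms. Then apply finitely many suprema and infima over the distributions, subject to finitely many equalities and inequalities of the same form.

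This allows any fixed number of channel uses, auxiliary random variables of bounded cardinality, and Markov chain conditions.

**Corollary 1.** *No finite-letter formula equals $C(d)$ on an interval $(0,\varepsilon)$.*

*Proof.* Every such formula defines a function definable in $\mathbb R_{\mathrm{an,exp}}$, so Theorem 3 applies. ∎

These results do not exclude representations of $C(d)$ by general infinite series or integrals, optimizations over unbounded alphabets, or formulas valid only away from $d=0$. They also leave open the convexity conjecture of [7]. They do show that it cannot be settled by finding a finite-letter formula for the whole curve.
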